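\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\hX}{\hat X}
\newcommand{\tS}{\widetilde S}
\newcommand{\tY}{\widetilde Y}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dbar}{\bar d}

\title{Channels with Markov Deletions: Memory Can Decrease Capacity at Every Deletion Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a channel produces one output per input, then replacing its i.i.d.\ states by a stationary process with the same marginal never lowers the capacity. Numerical upper bounds of Morozov and Duman suggested that deletion channels behave in the same way. We prove that they do not, whatever the deletion probability. For every $\delta\in(0,1)$, and every finite memoryless channel of positive capacity acting on the surviving symbols, some ergodic finite-state Markov deletion process with deletion probability $\delta$ has strictly smaller capacity than i.i.d.\ deletions. The proof does not bound the number of states or the size of the gap. It follows that the capacity against oblivious deletions is strictly below the capacity against random deletions, for every deletion fraction and every finite alphabet. For the binary deletion channel with small $\delta$, we show that two positively correlated states suffice. In that case the loss is at least a constant times $\delta^2$, for an explicit range of parameters that includes one of the settings plotted by Morozov and Duman.
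\end{abstract}

\section{Introduction}

Deletions in physical systems are seldom independent. Nanopore reads of stored DNA are one example in which the errors have memory \cite{hamoum}. Codes and capacity estimates are nevertheless usually developed for the i.i.d.\ deletion channel with the measured deletion probability. One would like to know whether this is a conservative choice.

For substitutions and erasures it is. Suppose that each input produces one output, and that the channel states are stationary and independent of the input. Independent inputs then give $I(X_1^n;Y_1^n)\geq\sum_tI(X_t;Y_t)$, so the capacity is at least that of the memoryless channel with the same state distribution. This is the classical principle that memory increases capacity, which goes back to Wolfowitz \cite{wolfowitz} and to Dobrushin and Pinsker \cite{dp}; see \cite{mushkin} for the Gilbert--Elliott channel. The argument needs to know which output belongs to which input, and so it does not apply to deletions.

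Dobrushin \cite{dobrushin} proved the coding theorem for memoryless synchronization errors. Morozov and Duman \cite{md} extended it to errors governed by an ergodic Markov chain, and other kinds of memory are treated in \cite{litan,conribeiro}. Bursty deletions have also been studied in file synchronization \cite{ma}. In \cite{md}, genie-aided upper bounds for a two-state deletion channel were found to grow with the memory of the chain, and the authors concluded that memory raises the capacity at a fixed deletion probability. As they point out, the comparison is between upper bounds. Comparing the capacities themselves is harder, because even the i.i.d.\ capacity is unknown. In the binary case it has an expansion at small deletion probability \cite{km} and has recently been bracketed numerically \cite{papail}, but the optimal input is not known.

A related question comes from coding theory. Guruswami and Li \cite{gl} studied \emph{oblivious} deletions, in which an arbitrary set of at most $\delta n$ positions is deleted without knowledge of the codeword; see also \cite{conli}. They noted that the oblivious and random capacities coincide for bit flips and for erasures, and left open whether they coincide for deletions. For the more demanding task of binary list decoding from worst-case deletions, Con, Doron and Ribeiro \cite{cdr} bounded the capacity by the i.i.d.\ capacity, and showed that the gap is positive for small $\delta$.

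In this paper we prove that i.i.d.\ deletions are never the least favorable ones. Theorem~\ref{t:main} gives a Markov deletion process with strictly smaller capacity for every $\delta\in(0,1)$, over any finite alphabet, with or without substitutions. Corollary~\ref{c:obl} then separates the oblivious and random capacities at every $\delta$. The chain in Theorem~\ref{t:main} may have many states. Theorem~\ref{t:two} shows that, for the binary channel and small $\delta$, the loss already occurs in the two-state model of \cite{md}. The coding theorem and the upper bounds of \cite{md} are not affected by these results. We do not treat insertions.

The idea of Theorem~\ref{t:main} is to exchange one rare event for another. An i.i.d.\ channel occasionally produces a long stretch with too many deletions, which we call a slip. We forbid certain slips, and restore the deletion probability by adding rare solid bursts. We bound from above what is gained by removing a slip, and from below what is lost by adding a burst. Both bounds depend on the unknown capacity, but they depend on it in exactly the same way and cancel. The second bound is strict unless the optimal input produces an i.i.d.\ output, and we prove that it never does.

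Some ingredients have precedents. The divergence curve that we use to parametrize the capacity is that of the lower bound of Diggavi and Grossglauser \cite{dg}, with the alphabet size made a free parameter. Proposition~\ref{p:pre} adds a correction term to an inequality of the type used by Rahmati and Duman \cite{rd}. The strictness step is close in spirit to the gap between quenched and annealed subsequence counts that Jeong and Pernice \cite{jp} proved for uniform strings. Theorem~\ref{t:two} uses the expansion of Kanoria and Montanari \cite{km}, and its count of ambiguous deletions follows their analysis of runs.

Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:ops} states four general propositions. The main theorems are stated in Section~\ref{s:main}. Section~\ref{s:proofs} proves Theorem~\ref{t:main} and its corollary, and Section~\ref{s:two} proves Theorem~\ref{t:two}. Section~\ref{s:conc} concludes. Appendix~\ref{a:ops} proves the general propositions, and Appendix~\ref{a:pairs} evaluates the constants needed for Theorem~\ref{t:two}.

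\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

Logarithms are binary, $h$ is the binary entropy, and $\KL$ is the relative entropy. For numbers $a,b\in(0,1)$, $\KL(a\|b)$ is the binary relative entropy. Intervals $(a,b]$ are intervals of integers, and $|y|$ is the length of a word $y$. A \emph{factor} of a word is a block of consecutive symbols. An \emph{edit} is the insertion or deletion of one symbol. We often use that a random subset of $(0,n]$ with expected size at most $\ve n$, where $\ve\leq1/2$, has entropy at most $nh(\ve)$.

\subsection{Deletion Patterns and Channel Sequences}

Let $U:\mX\rightsquigarrow\mY$ be a memoryless channel with finite alphabets and at least two distinct rows. The pure deletion channel is the case in which $U$ is the identity. We write $\hX_t$ for the output of $U$ on $X_t$, realized as a function of $X_t$ and of i.i.d.\ noise variables.

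A \emph{pattern} is a binary process $S=(S_t)$, independent of the input and of the noise. Position $t$ is retained if $S_t=1$ and deleted if $S_t=0$. For an interval $\mathcal I$, the word $Y_{\mathcal I}$ lists the symbols $\hX_t$ with $t\in\mathcal I$ and $S_t=1$, in order. The channel with $n$ inputs outputs $Y=Y_{(0,n]}$.

A \emph{Markov pattern} is driven by a stationary irreducible chain with finitely many states. In state $\sigma$ the current position is deleted with probability $d_\sigma\in[0,1]$, independently given the states. The pattern is \emph{ergodic} if the chain is also aperiodic. Its \emph{deletion probability} is $\Pr[S_t=0]$. The i.i.d.\ pattern with deletion probability $\delta$ has one state and is denoted by $\nu_\delta$. Throughout, $0<\delta<1$ and $p=1-\delta$.

The distance $\dbar(\nu,\nu')$ between two pattern laws is the infimum, over all couplings, of $\limsup_n\frac1n\E\,\#\{t\in(0,n]:S_t\neq S'_t\}$. For stationary laws the coupling can be taken stationary.

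\subsection{Capacity and Information Rates}

For a pattern law $\nu$, let
\[
\bfC_n(\nu)=\max_{X_{(0,n]}} I(X;Y),\qquad \bfC(\nu)=\limsup_{n\to\infty}\bfC_n(\nu)/n,\qquad \bfC(\delta)=\bfC(\nu_\delta).
\]
By Fano's inequality, no rate above $\bfC(\nu)$ is achievable. For ergodic Markov patterns, $\bfC(\nu)$ is the coding capacity \cite[Theorems 1 and 2]{md}.

For a stationary law $P$ on $\mX^{\mathbb Z}$, let $\bfI_n(P,\nu)=I(X;Y_{(0,n]})$ and $\bfI(P,\nu)=\lim_n\bfI_n(P,\nu)/n$. Conditioning on the whole sequence $X$ or only on $X_{(0,n]}$ gives the same conditional law of $Y$. We call $P$ \emph{optimal} if $\bfI(P,\nu_\delta)=\bfC(\delta)$.

\section{Operations on Channel Sequences and Their Properties}\label{s:ops}

The propositions in this section are proved in Appendix~\ref{a:ops}. The first two are standard.

\begin{proposition}[Information rates]\label{p:rates}
Let $\nu$ be a Markov pattern with $s$ states, and put $F_\ell(P,\nu)=(\bfI_\ell(P,\nu)+\log s)/\ell$. Then $F_{j\ell}\leq F_\ell$ for all positive integers $j,\ell$, and
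\[
\bfI(P,\nu)=\inf_\ell F_\ell(P,\nu),\qquad \bfC(\nu)=\max_P\bfI(P,\nu).
\]
The rate $\bfI(P,\nu)$ is the average of the rates of the ergodic components of $P$. Moreover, $\bfC(\delta)>0$.
\end{proposition}

\begin{proposition}[Continuity]\label{p:cont}
If $\dbar(\nu,\nu')\leq\ve\leq1/2$, then $|\bfC(\nu)-\bfC(\nu')|=O(h(\ve))$, with a constant depending only on $|\mY|$.
\end{proposition}

\begin{proposition}[Deleting before the channel]\label{p:pre}
Let $B\subseteq(0,n]$ be a random set, independent of $X$. Delete the positions in $B$, and send the remaining word through an independent channel with pattern $\nu$. The output $Y$ satisfies, uniformly in the laws of $X$ and $B$,
\[
I(X;Y)\leq(n-\E|B|)\,\bfC(\nu)-I(B;Y|X)+o(n).
\]
\end{proposition}

The next proposition allows us to choose the channel after seeing the input law.

\begin{proposition}[One channel against all inputs]\label{p:minimax}
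Let $R,\gamma>0$. Suppose that for every stationary $P$ there is a Markov pattern $\nu$ with deletion probability $\delta$, with $\dbar(\nu,\nu_\delta)\leq\gamma$, and with $\bfI(P,\nu)<R$. Then there is a Markov pattern $\nu^*$ with deletion probability $\delta$ and a strictly positive transition matrix such that $\dbar(\nu^*,\nu_\delta)\leq\gamma$ and $\bfC(\nu^*)<R$.
\end{proposition}

\section{Markov Deletion Channels and the Main Theorems}\label{s:main}

\subsection{Arbitrary Deletion Probability}

\begin{theorem}[Memory can decrease capacity]\label{t:main}
Let $U$ have finite alphabets and at least two distinct rows, and let $0<\delta<1$. There are ergodic Markov patterns $\nu^-$ and $\nu^+$, both with deletion probability $\delta$, such that
\[
\bfC(\nu^-)<\bfC(\delta)<\bfC(\nu^+).
\]
The pattern $\nu^-$ can be chosen with a strictly positive transition matrix and with $\dbar(\nu^-,\nu_\delta)$ arbitrarily small.
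\end{theorem}

The content of the theorem is the first inequality. For its corollary, let $U$ be the identity. Call a rate \emph{achievable against oblivious deletions} if there are codes of that rate, with randomized encoders, whose error probability tends to zero uniformly over all messages and all fixed sets of at most $\delta n$ deleted positions.

\begin{corollary}[Oblivious and random deletions]\label{c:obl}
For every finite alphabet with at least two letters and every $0<\delta<1$, the supremum of the rates achievable against oblivious deletions is strictly smaller than $\bfC(\delta)$. This remains true if the decoder may output a list of size $2^{o(n)}$.
\end{corollary}

\subsection{The Two-State Model}

Now let $U$ be the identity on $\{0,1\}$. The model of \cite[Section VI]{md} has two states, with deletion probabilities $d<D$. It moves from the first to the second with probability $\alpha>0$, and back with probability $\beta>0$. Put
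\begin{equation}\label{eq:two}
\delta=\frac{\beta d+\alpha D}{\alpha+\beta},\qquad \mu=1-\alpha-\beta,\qquad v=\frac{\alpha\beta(D-d)^2}{(\beta d+\alpha D)^2}.
\end{equation}
Two positions at distance $k\geq 1$ are both deleted with probability $\delta^2(1+v\mu^k)$. The deletions are thus positively correlated when $\mu>0$.

\begin{theorem}[Two states suffice for small $\delta$]\label{t:two}
Fix $\alpha,\beta>0$ with $\mu>0$, and fix the ratio $D/d>1$. Let $\nu$ be the two-state pattern with deletion probability $\delta$. For the binary deletion channel,
\begin{equation}\label{eq:t2}
\limsup_{\delta\to0}\frac{\bfC(\nu)-\bfC(\delta)}{\delta^2}\leq v\mu\left(\frac{\log(1+v\mu)}{1-\mu}-\frac1{25}\right).
\end{equation}
\end{theorem}

For any such $\alpha$ and $\beta$, the right side is negative when $D/d$ is close enough to $1$. It is also negative for $\alpha=1/2$, $\alpha/\beta=2$ and $D/d=2$, which is one of the settings plotted in \cite{md}. There $\mu=1/4$, $v=2/25$ and $\log(1.02)/0.75<0.0381$. The statement is asymptotic, and we make no claim about the particular values of $\delta$ plotted there.

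\section{Proof of Theorem \ref{t:main} and Its Corollary}\label{s:proofs}

Write $C=\bfC(\delta)>0$. In Sections~\ref{s:sync} and~\ref{s:noniid}, $P$ is a fixed ergodic optimal input. Such inputs exist by Proposition~\ref{p:rates}. The time reversal of $P$ is also ergodic and optimal, so every statement below has a mirror image.

\subsection{Optimal Inputs Synchronize}\label{s:sync}

Under $\nu_d$, the infinite output $Y_{(0,\infty)}$ is stationary and ergodic. Indeed, the joint process of input, pattern and noise is ergodic, and so is the transformation that it induces on $\{S_0=1\}$. Let $Q_d(y)$ be the probability that this output begins with $y$.

Unless stated otherwise, $S$ has law $\nu_\delta$. Let $W(y|u)$ be the probability of output $y$ for the input word $u$, and put $Q^{(\ell)}(y)=\sum_{u\in\mX^\ell}P(u)W(y|u)$. By subadditivity,
\[
h_*=\lim_\ell H(Y_{(0,\ell]}|X)/\ell=\inf_\ell H(Y_{(0,\ell]}|X)/\ell .
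\]
We first show that
\begin{equation}\label{eq:density}
\liminf_{\ell\to\infty}\frac1\ell\log\frac{W(Y_{(0,\ell]}|X_{(0,\ell]})}{Q^{(\ell)}(Y_{(0,\ell]})}\geq C\quad\text{almost surely.}
\end{equation}
Since $W(yy'|uu')\geq W(y|u)W(y'|u')$, Kingman's theorem shows that the numerator is $2^{-\ell(h_*+o(1))}$. The denominator is at most $Q_\delta(Y_{(0,\ell]})$. By the Shannon--McMillan--Breiman theorem this is $2^{-\ell(pH_Y+o(1))}$, where $H_Y$ is the entropy rate of $Q_\delta$. Finally, $H(Y_{(0,\ell]})\leq\ell(pH_Y+o(1))$ gives $C\leq pH_Y-h_*$. This proves \eqref{eq:density}.

Fix a small $\ve>0$. The symbol $\ve'$ denotes quantities that tend to zero with $\ve$ and do not depend on any block length. Its value may change from line to line.

A word $y$ \emph{fits} $u\in\mX^\ell$ if $|y|=\lfloor p\ell\rfloor$ and $y$ is within $\ve\ell$ edits of a word $y'$ with
\[
W(y'|u)\geq2^{\ell(C-\ve)}Q^{(\ell)}(y')>0.
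\]
For a fixed $y'$, Markov's inequality bounds the $P$-probability of such words $u$ by $2^{-\ell(C-\ve)}$. There are at most $2^{\ve'\ell}$ choices of $y'$. Hence, for large $\ell$ and \emph{every} $y$,
\begin{equation}\label{eq:fit}
P\{u\in\mX^\ell:y\text{ fits }u\}\leq2^{-\ell(C-\ve')}.
\end{equation}

A word $y$ is \emph{attached to the right of $a$}, at scale $k$, if the following two conditions hold for every $\ell\geq k$ with $\lfloor p\ell\rfloor\leq|y|$:
\begin{itemize}
\item the prefix of $y$ of length $\lfloor p\ell\rfloor$ fits $X_{(a,a+\ell]}$;
\item $P(X_{(a,a+\ell]}\,|\,X_{(-\infty,a]})\leq2^{\ve\ell}P(X_{(a,a+\ell]})$.
\end{itemize}
Attachment to the left of $a$ is the mirror image.

We need to allow small changes of the pattern. Let $\tS$ be a second pattern, such that the pair $(S,\tS)$ is independent of the input and the noise, and let $\tY$ be its output. Fix $\eta\leq\min(\ve/3,p/4)$. Call $\tS$ \emph{right-calm at $a$} if, for every $r\geq1$, it differs from $S$ in at most $\eta r$ positions of $(a,a+r]$. Define \emph{left-calm} using $(a-r,a]$.

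\begin{proposition}[Synchronization]\label{p:sync}
There is $c_0>0$, depending only on $\delta$ and $C$, such that the following holds for small $\ve$, uniformly in $n\geq a$ and in $\tS$.
\begin{enumerate}
\item The probability that $\tS$ is right-calm at $a$ and $\tY_{(a,n]}$ is not attached to the right of $a$ tends to zero as $k\to\infty$.
\item For large $k$ and all $g\geq2k$, the probability that $\tS$ is left-calm at $a$ and $\tY_{(a-g,n]}$ is attached to the right of $a$ is at most $2^{-c_0g}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\tS$ is right-calm, the first $\lfloor p\ell\rfloor$ symbols of $\tY_{(a,\infty)}$ are within $2\eta\ell+\big||Y_{(a,a+\ell]}|-p\ell\big|+1$ edits of $Y_{(a,a+\ell]}$. By \eqref{eq:density} and the law of large numbers, they fit $X_{(a,a+\ell]}$ for all $\ell$ beyond an almost surely finite threshold, which does not depend on $\tS$. The two probabilities in the second attachment condition both decay at the entropy rate of $P$, by the Birkhoff and Shannon--McMillan--Breiman theorems. So that condition also holds for all large $\ell$. This proves the first claim.

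For the second claim, put $\ell=\lfloor g/2\rfloor$. Except with probability exponentially small in $g$, the pattern $S$ retains at least $3pg/4$ positions of $(a-g,a]$. A left-calm $\tS$ then retains at least $pg/2\geq p\ell$ of them. So the prefix of length $\lfloor p\ell\rfloor$ is determined by $X_{(-\infty,a]}$, the patterns and the noise. Given these, \eqref{eq:fit} shows that the two attachment conditions hold for this $\ell$ with probability at most $2^{\ve\ell}2^{-\ell(C-\ve')}\leq2^{-\ell C/2}$.
\end{proof}

\begin{proposition}[Entropy of the cuts]\label{p:cuts}
For every $\gamma\in(0,1)$ there is a constant $r_\gamma$ with the following property. Let $\mA\subseteq[0,n]$ be a random set, independent of the input, the pattern and the noise, with $\E|\mA|\leq\rho n$ and $\rho\leq1$. Put $K_\mA=(|Y_{(0,a]}|)_{a\in\mA}$. Then
\[
H(K_\mA|X,Y,\mA)\leq\rho n\big(\gamma\log(1/\rho)+r_\gamma\big).
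\]
\end{proposition}

\begin{proof}
For each $a$, guess $|Y_{(0,a]}|$ by choosing a splitting $Y=y^Ly^R$ in which $y^L$ is attached to the left of $a$ and $y^R$ to the right of $a$. Every splitting has the form $Y_{(0,i]}Y_{(i,n]}$. Apply Proposition~\ref{p:sync} with $\tS=S$ and $k$ large. With probability at least $1-\gamma$, the splitting $i=a$ qualifies and no splitting with $|i-a|\geq2k$ does. The guess is then correct to within $2k$.

To describe $K_\mA$, spend one bit per cut to say whether this happened, and $\log(4k+1)$ bits on each successful cut. The $N_0$ remaining cuts form a nondecreasing sequence in $[0,n]$, which costs at most $\log\binom{n+N_0}{N_0}\leq N_0\log(3en/N_0)$ bits. Since $\E N_0\leq\gamma\rho n$, Jensen's inequality finishes the proof.
\end{proof}

\subsection{Optimal Outputs Are Not Memoryless}\label{s:noniid}

\begin{proposition}[Properties of an optimal input]\label{p:noniid}
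For an ergodic optimal input the following hold.
\begin{enumerate}
\item The number $j_*=h_*-pH(\hX_0|X_0)$ is positive, and $C\leq pI(X_0;\hX_0)-j_*$.
\item The process $\hX$ is not i.i.d.
\item $Q_\tau\neq Q_\delta$ for every $\tau\in(\delta,1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Claim 1.} We have $H(Y|X)=pnH(\hX_0|X_0)+I(S;Y|X)$. Let $\mA$ consist of the positive multiples of $\ell$. The increments of $K_\mA$ are independent binomial variables, so $H(K_\mA)=\lfloor n/\ell\rfloor(\frac12\log\ell+O(1))$. Also
\[
I(S;Y|X)\geq H(K_\mA)-H(K_\mA|X,Y).
\]
Proposition~\ref{p:cuts}, with $\gamma=1/4$ and $\ell$ large, gives $j_*>0$. The bound on $C$ follows from
\begin{equation}\label{eq:HY}
H(Y)\leq pnH(\hX_0)+\log(n+1).
\end{equation}

\emph{Claim 2.} Suppose that $\hX$ is i.i.d.\ with marginal $q$. We construct a better input. Let $q_*$ be the least positive value of $q$. By Claim 1, $q_*\leq1/2$.

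Divide $n=NL$ positions into blocks of length $L$, and mark each block independently with probability $\vartheta=q_*^L$. In each marked block, replace the input by $L$ copies of a fresh letter with the law of $X_0$. Call the new input $X'$ and its output $Y'$.

The blocks of $\hX'$ are i.i.d., and every symbol still has law $q$. The $\chi^2$-divergence of a block from $q^{\otimes L}$ is at most $\vartheta^2q_*^{-L}=\vartheta$. So the relative entropy of $\hX'$ from $q^{\otimes n}$ is at most $2\vartheta N$, and the same holds for every fixed set of its coordinates. Together with \eqref{eq:HY}, this gives
\[
H(Y')\geq H(Y'|S)\geq pnH(q)-2\vartheta N\geq H(Y)-2\vartheta N-\log(n+1).
\]

Let $\mG$ consist of $X$, the marks and the fresh letters. Form $Z$ from $Y$ by replacing the output of each marked block with a new symbol $\#$, and let $O$ list the replaced pieces. The same word $Z$ arises from $Y'$. The output of a constant block is described by its length and by i.i.d.\ noise, so
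\[
H(Y'|X')=H(Y'|\mG)\leq H(Z|\mG)+\vartheta N\big(pLH(\hX_0|X_0)+\log(L+1)\big).
\]
Given $\mG$, the variables $Z$ and $O$ are independent, and $H(O|\mG)\geq\vartheta NLh_*$. The pair $(Z,O)$ is determined by $Y$, the marks, and the cuts at the ends of the marked blocks. Proposition~\ref{p:cuts} with $\rho=2\vartheta/L$ therefore gives
\[
H(Y|X)=H(Z,O|\mG)-H(Z,O|\mG,Y)\geq H(Z|\mG)+\vartheta NLh_*-2\vartheta N\big(\gamma\log(L/\vartheta)+r_\gamma\big).
\]
Combining the three estimates,
\[
I(X';Y')-I(X;Y)\geq\vartheta N\big(Lj_*-2\gamma L\log(1/q_*)-O_\gamma(\log L)\big)-\log(n+1).
\]
For small $\gamma$ and then large $L$, the right side is positive and grows linearly in $n$. This contradicts the optimality of $P$.

\emph{Claim 3.} The law $Q_\tau$ arises from $Q_\delta$ by further i.i.d.\ deletions. If the two were equal, iteration would give $Q_d=Q_\delta$ along a sequence $d\to1$.

Let $T$ be the unitary shift operator on the $L^2$ space of $\hX$. Put $\Phi_d=(1-d)T(1-dT)^{-1}$, and let $f_a$ be multiplication by the indicator of $\{\hX_0=a\}$. Then
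\begin{equation}\label{eq:op}
Q_d(a_1\dots a_r)=\langle1,f_{a_1}\Phi_df_{a_2}\cdots\Phi_df_{a_r}1\rangle .
\end{equation}
By the mean ergodic theorem, $\Phi_d$ converges strongly to the projection onto constants as $d\to1$. So $Q_\delta$ is an i.i.d.\ law.

It remains to see that $Q_\delta$ determines the law of $\hX$. The map $z\mapsto pz/(1-\delta z)$ sends the closed unit disk onto a closed disk, and its inverse is holomorphic in a neighborhood of that disk. Hence there are polynomials $g_j$, depending only on $\delta$, with $g_j(\Phi_\delta)\to T$ in norm. Replacing each $\Phi_d$ in \eqref{eq:op} by $g_j(\Phi_\delta)$ gives a fixed linear combination of values of $Q_\delta$. These combinations converge to $\Pr[\hX_{(0,r]}=a_1\dots a_r]$. Since an i.i.d.\ process has the same $Q_\delta$, the process $\hX$ is i.i.d., contrary to Claim 2.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

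Define $\tau\in(\delta,1)$ by $\KL(\delta\|\tau)=C$, and put
\[
\kappa=\log\frac\tau\delta,\qquad\lambda=\log\frac{p\tau}{\delta(1-\tau)}.
\]
Direct substitution gives the two identities on which the proof rests:
\begin{equation}\label{eq:ident}
(\tau-\delta)\lambda=C+\KL(\tau\|\delta),\qquad p\lambda=C+\kappa .
\end{equation}

\textbf{Step 1. Removing slips.}
A \emph{slip} is a block of length $L$ with exactly $\lfloor\tau L\rfloor$ deletions. Under $\nu_\delta$ it has probability $\theta=2^{-L(\KL(\tau\|\delta)+o(1))}$. Here and in Step 2, $o(1)$ refers to $L\to\infty$.

Let $\nu^L$ be the pattern whose consecutive $L$-blocks are independent, each with the i.i.d.\ law conditioned on not being a slip. It retains a fraction $p_L=p+\theta(\tau-\delta+o(1))$ of the positions. We claim that
\begin{equation}\label{eq:slip}
\bfC(\nu^L)\leq C+(p_L-p)(\lambda+o(1)).
\end{equation}

Take any input of length $n=NL$, and let $Y^0$ be its output under $\nu^L$. Mark each block independently with probability $\theta$, and replace the pattern in each marked block by a uniformly chosen slip. The new pattern is i.i.d. Call its output $Y$. Replacing the output of each marked block by $\#$ turns both $Y^0$ and $Y$ into the same word $Z$. Let $O$ list the pieces removed from $Y^0$.

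Given $Z$, the list $O$ results from independent uses of the $L$-input channel of $\nu^L$, one for each $\#$. Thus $I(X;O|Z)\leq\theta N\bfC_L(\nu^L)$. The output length of a block reveals whether it is a slip, so
\[
\bfC_L(\nu^L)\leq\bfC_L(\nu_\delta)/(1-\theta)=L(C+o(1)).
\]
To obtain $Z$ from $Y$, it suffices to know where the outputs of the slips begin, because they all have the same positive length. Hence
\[
H(Z|Y)\leq nh(\theta/L)=\theta n\big(\KL(\tau\|\delta)+o(1)\big).
\]
It follows that
\[
I(X;Y^0)\leq I(X;Y)+H(Z|Y)+I(X;O|Z)\leq\bfC_n(\nu_\delta)+\theta n\big(C+\KL(\tau\|\delta)+o(1)\big).
\]
The first identity in \eqref{eq:ident} now gives \eqref{eq:slip}.

\textbf{Step 2. Adding bursts.}
Let $L$ be a multiple of $k$, and put $b=1-p/p_L$. Then $b>0$ for large $L$, and $b\to0$. Divide the input into blocks of length $k$, and delete each block independently with probability $b$. We call a deleted block a \emph{burst}, and write $B=(B_j)$ for the indicators. Send the remaining symbols through $\nu^L$.

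The overall pattern is generated by a finite irreducible chain. Its state records the position in the current $k$-block, whether that block is a burst, the current $L$-block of the pattern, and the position in it. Let $\nu^{k,L}$ be the stationary version. Its deletion probability is $1-(1-b)p_L=\delta$. The chain regenerates after each $L$-block, in finite expected time. So for a stationary input we may compute the information rate with the chain started at a regeneration.

We have $(1-b)(p_L-p)=bp$. Proposition~\ref{p:pre}, the bound \eqref{eq:slip} and the second identity in \eqref{eq:ident} give, for every stationary $P$,
\begin{equation}\label{eq:balance}
\bfI(P,\nu^{k,L})\leq C+b(\kappa+o(1))-\liminf_{n\to\infty}\frac{I(B;Y|X)}n .
\end{equation}
Here $n$ runs through the multiples of $k$. Define
\[
\Psi(P)=\liminf_{k\to\infty}\ \liminf_{L\to\infty}\ \liminf_{n\to\infty}\frac{I(B;Y|X)}{bn}.
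\]
In Steps 3--5 we prove that
\begin{equation}\label{eq:key}
\Psi(P)>\kappa\quad\text{for every ergodic optimal }P.
\end{equation}

\textbf{Step 3. Reduction to a test.}
Fix an ergodic optimal $P$. Suppose that for each block $j$ we have an event $\mE_j$ determined by $(X,Y)$. Let $\bar a$ and $\bar f$ be the averages over $j$ of $\Pr[\mE_j|B_j=1]$ and $\Pr[\mE_j]$. The $B_j$ are independent of each other and of $X$. By data processing and convexity of relative entropy,
\begin{equation}\label{eq:test}
I(B;Y|X)\geq\sum_jI(B_j;X,Y)\geq b\sum_j\KL\big(P_{XY|B_j=1}\,\|\,P_{XY}\big)\geq\frac{bn}k\Big(\bar a\log\frac1{\bar f}-1\Big).
\end{equation}
It is therefore enough to find $c_2>0$, independent of $\ve$, and tests with
\begin{equation}\label{eq:goal}
\bar a\to1,\qquad\bar f\leq2^{-k(\kappa+c_2-\ve')}.
\end{equation}
The limits are taken in the order $n\to\infty$, $L\to\infty$, $k\to\infty$. In particular, a probability that vanishes as $L\to\infty$ is negligible even in the bound on $\bar f$.

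Let $\tS$ be the actual pattern. Couple it to an i.i.d.\ pattern $S$ by resampling marked $L$-blocks as in Step 1, and by drawing fresh i.i.d.\ bits on the bursts. Then $S$ is independent of $B$. Outside $(0,n]$, put $\tS=S$. The two patterns agree outside the set $F$ of positions that lie in bursts or in marked blocks. This set is a union of $k$-blocks, and each block belongs to it with probability at most $b+\theta$. In particular,
\begin{equation}\label{eq:close}
\dbar(\nu^{k,L},\nu_\delta)\leq b+\theta .
\end{equation}

Put $\eta=\sqrt{b+\theta}$. Call a block \emph{isolated} if, for every $r$, the set $F$ contains at most $\eta r$ of the $r$ positions just to its right, and at most $\eta r$ of the $r$ positions just to its left. Apply the one-sided Hardy--Littlewood maximal inequality to the sequence of blocks. It shows that the average over $j$ of the probability that block $j$ is not isolated is at most $2\eta$. The same bound holds when the $j$th probability is conditioned on $B_j=1$. Indeed, removing that burst leaves the unconditioned construction with one block fewer.

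Thus we may assume that the tested block is isolated. When estimating $\bar f$, we may also assume that it is not in $F$. For an isolated block, $\tS=S$ at all positions outside it at distance less than $1/\eta$, and $1/\eta\to\infty$ as $L\to\infty$.

\textbf{Step 4. The test.}
Shift the coordinates so that the tested block is $(0,k]$. By Proposition~\ref{p:noniid}, there is a word $w$ with $\zeta=|Q_\tau(w)-Q_\delta(w)|>0$. Put $\ell=\lfloor\ve k\rfloor$ and $m=\lfloor p\ell\rfloor$. A word of length $m$ is \emph{normal} if the number of occurrences of $w$ in it is within $\zeta m/3$ of $mQ_\delta(w)$.

Choose an integer $A\geq2$ with $c_0A\geq\kappa+2$. Then choose $J$, depending on $\ve$, so that for large $k$
\begin{equation}\label{eq:J}
J\ell\geq Ak,\qquad J\ell C/2\geq(\kappa+1)Ak .
\end{equation}
The \emph{right windows} are $u_j=X_{(k+(j-1)\ell,\,k+j\ell]}$ for $1\leq j\leq J$. The \emph{left windows} are their mirror images to the left of $0$. The input is \emph{good} if it has the following two properties.
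\begin{itemize}
\item[(G1)] The probability of the word $X_{(-J\ell,k+J\ell]}$ is at most $2^{\ve k}$ times the product of the probabilities of its $2J$ windows and its central block.
\item[(G2)] For every $t$ with $|t|\leq k+J\ell$, the following holds conditionally on $X$, under the pattern $\nu_\tau$. The first $m$ outputs after $t$ form a normal word with probability at most $2^{-c_1\ell}$, and so do the last $m$ outputs up to $t$.
\end{itemize}

For a suitable $c_1>0$, independent of $\ve$ and $J$, the input is good with probability tending to one. For (G1) this follows from the Shannon--McMillan theorem. For (G2), consider the $\nu_\tau$-output of the $\lfloor m/(1-\tau)\rfloor$ positions after $t$, and count the occurrences of $w$ in it. Up to $O(|w|)$, the conditional mean of this count is a Birkhoff sum of a bounded function of $X$ with mean $(1-\tau)Q_\tau(w)$. By the ergodic theorem it equals $mQ_\tau(w)+o(k)$, uniformly in the given range of $t$. Changing one pattern bit or one noise variable changes the count by $O(|w|)$ and the output length by at most one. McDiarmid's inequality, applied to the count and to the length, gives (G2) with $c_1$ depending only on $\delta,\tau,|w|$ and $\zeta$.

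The event $\mE$ is that $X$ is good and that the output has a splitting $y^Ly^R$ with these properties:
\begin{itemize}
\item $y^R$ is attached to the right of $k$, at scale $k$;
\item $y^R$ begins with $J$ normal words of length $m$ that fit $u_1,\dots,u_J$ respectively;
\item $y^L$ has the two mirror properties to the left of $0$.
\end{itemize}

Suppose that the block is an isolated burst, and split the output at the burst. Attachment holds with probability tending to one by Proposition~\ref{p:sync}. With probability tending to one, the $j$th word of length $m$ is within $o(k)$ edits of the i.i.d.\ output of $u_j$. It then fits $u_j$ by \eqref{eq:density} and stationarity, and it is normal by the ergodicity of $Q_\delta$. Blocks near the ends of the transmission do not affect the average. Hence $\bar a\to1$.

\textbf{Step 5. False alarms.}
Suppose that the block is isolated and not in $F$. Then $\tS$ is calm on both sides of $0$ and of $k$. Every splitting of the output occurs at some input position $i$. By Proposition~\ref{p:sync}, the splittings with $k-i\geq Ak$ or $i\geq Ak$ contribute at most
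\[
2\sum_{g\geq Ak}2^{-c_0g}\leq2^{-(\kappa+1)k}
\]
for large $k$. Fewer than $2Ak$ values of $i$ remain. For these we use only the conditions on the $J$ words on each side. We may replace $\tS$ by $S$ in those conditions, at a cost that vanishes as $L\to\infty$.

Fix such an $i\leq k$, and put $g=k-i$. Let $t_0=i$, let $t_j$ be the position of the $(jm)$th retained symbol after $i$, and put $\Delta_j=t_j-t_{j-1}$. Let $y_j=Y_{(t_{j-1},t_j]}$. We say that step $j$ \emph{lags} if $t_j\leq k+(j-1)\ell$, so that $y_j$ is produced entirely before the window $u_j$ begins. Step $j$ \emph{succeeds} if
\begin{itemize}
\item it lags,
\item $y_j$ is normal and fits $u_j$, and
\item the word $X_{(i,k+(j-1)\ell]}$ has an extension satisfying (G2).
\end{itemize}
Let $\mE^R_i$ be the event that either all $J$ steps succeed, or, for some $0\leq j<J$, the first $j$ steps succeed and step $j+1$ does not lag. If the splitting at $i$ passes the test, then $\mE^R_i$ occurs.

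This event involves the input only on $(i,k+J\ell]$. By (G1), at the cost of a factor $2^{\ve k}$, we may estimate its probability with the windows and the central block made independent. We also condition on the central block and the left windows.

A pattern of length $\Delta$ that ends at its $m$th retained position has probability $p^m\delta^{\Delta-m}$. This equals $2^{\lambda m-\kappa\Delta}$ times its probability under $\nu_\tau$. Under $\nu_\tau$, the length $\Delta$ is a sum of $m\leq\ell$ independent geometric variables. So we can choose $c_2\in(0,1)$, depending only on $\tau$ and $c_1$, with $\E_\tau2^{2c_2\Delta}\leq2^{c_1\ell/2}$. Put $z=2^{\kappa+c_2}$.

For any input satisfying (G2), and any starting point in its range, the Cauchy--Schwarz inequality and \eqref{eq:ident} give
\begin{equation}\label{eq:tilt}
\E\big[z^\Delta\mathbf 1_{\rm normal}\big]=2^{\lambda m}\,\E_\tau\big[2^{c_2\Delta}\mathbf 1_{\rm normal}\big]\leq2^{(C+\kappa)\ell-c_1\ell/4}.
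\end{equation}
Without the indicator, the same computation gives $\E z^\Delta\leq2^{\ve'k}$.

Expose the randomness in the following order. At step $j$, first expose the pattern and the noise on $(t_{j-1},t_j]$, and then the window $u_j$. If the step lags, $y_j$ is known before $u_j$ is exposed. It then fits $u_j$ with probability at most $2^{-\ell(C-\ve')}$, by \eqref{eq:fit}. The third condition for success allows us to apply \eqref{eq:tilt} to the input already exposed. Consequently, if the earlier steps succeeded,
\begin{equation}\label{eq:super}
\E\big[z^{\Delta_j-\ell}\,\mathbf 1_{\text{step $j$ succeeds}}\,\big|\,\text{earlier steps}\big]
\leq2^{-\kappa\ell}\,2^{(C+\kappa)\ell-c_1\ell/4}\,2^{-\ell(C-\ve')}\leq1
\end{equation}
for small $\ve$.

If step $j+1$ does not lag, then $\Delta_1+\dots+\Delta_{j+1}-j\ell>g$. By \eqref{eq:super} and Markov's inequality, this follows $j$ successes with probability at most $z^{-g}\E z^\Delta$. All $J$ steps succeed with probability at most $2^{-J\ell C/2}\leq z^{-g}$, by \eqref{eq:J}. Thus
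\[
\Pr[\mE^R_i]\leq(J+1)\,2^{\ve'k}z^{-(k-i)}.
\]
For $i\geq0$, the mirror event $\mE^L_i$ has probability at most $(J+1)2^{\ve'k}z^{-i}$.

If $i\leq0$ we use the first bound, and if $i\geq k$ the second. If $0<i<k$, the two events are independent given the central block, and the bounds multiply. In every case the probability is at most $(J+1)^22^{\ve'k}z^{-k}$. Summing over $i$ proves \eqref{eq:goal}. By \eqref{eq:test}, $\Psi(P)\geq\kappa+c_2-\ve'$. Letting $\ve\to0$ proves \eqref{eq:key}.

\textbf{Step 6. Conclusion.}
Let $P$ be any stationary input. If it is not optimal, then $\bfI(P,\nu_\delta)<C$. If it is optimal, then by Proposition~\ref{p:rates} so are almost all of its ergodic components. The quantity $I(B;Y|X)$ is nonnegative and linear in the input law. Fatou's lemma and \eqref{eq:key} therefore give $\Psi(P)>\kappa$. By \eqref{eq:balance}, there is $k$ such that $\bfI(P,\nu^{k,L})<C$ for all large multiples $L$ of $k$. By \eqref{eq:close}, these patterns approach $\nu_\delta$. Proposition~\ref{p:minimax} now yields $\nu^-$.

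For $\nu^+$, let $C_U$ be the capacity of $U$. Proposition~\ref{p:noniid} gives $C<pC_U$. Take two states with deletion probabilities $0$ and $1$ and stationary probabilities $p$ and $\delta$. An i.i.d.\ input that is optimal for $U$ gives
\[
I(X;Y)\geq I(X;Y|S)-H(S_{(0,n]})=npC_U-H(S_{(0,n]}).
\]
If the chain switches slowly enough, the entropy rate of $S$ is smaller than $pC_U-C$. \hfill$\square$

\subsection{Proof of Corollary \ref{c:obl}}

Start from $\nu^-$, and restore each deleted position independently with a small probability. The result is an ergodic Markov pattern $\nu$ with deletion probability less than $\delta$. By Proposition~\ref{p:cont}, we can keep $\bfC(\nu)<\bfC(\delta)$. With probability tending to one, $\nu$ deletes at most $\delta n$ positions, and it does so independently of the codeword. Hence every code for oblivious deletions has vanishing error probability on this channel. Fano's inequality, in its list form if needed, bounds the rate by $\bfC(\nu)$. \hfill$\square$

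\section{Capacity Bounds for the Two-State Channel}\label{s:two}

In this section we prove Theorem~\ref{t:two}. All asymptotic notation refers to $\delta\to0$, after $n\to\infty$. Constants may depend on $\alpha$, $\beta$ and $D/d$. Put
\[
\Lambda=\log(1/\delta),\qquad r=\lceil\Lambda^2\rceil,\qquad v_k=v\mu^k,\qquad\bar v=\sum_{k\geq1}v_k,\qquad d_0=\delta-2\bar v\delta^2 .
\]
We use the following result of Kanoria and Montanari \cite[Theorem 1.1]{km}. There is a constant $A_2$ such that, for every $\epsilon>0$, as $x\to0$,
\begin{equation}\label{eq:km}
\bfC(x)=1+x\log x-(\log(2e)-g_0)x+A_2x^2+O(x^{3-\epsilon}),\qquad g_0=\sum_{l\geq1}2^{-l-1}l\log l .
\end{equation}
Note that $g_0$ is the expected logarithm of the length of the run containing a given position of a uniform binary sequence.

Delete two positions at distance $k$ from a uniform two-sided binary sequence. Let $N_k$ be the number of pairs of positions whose deletion has the same result, and put $\Gamma_k=\E\log N_k-2g_0$.

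\begin{proposition}[Ambiguity of a deleted pair]\label{p:pairs}
The sequence $\Gamma_k$ is bounded, $\Gamma_1<-1/25$, and $\Gamma_k\leq0$ for all $k\geq2$.
\end{proposition}

The proof is in Appendix~\ref{a:pairs}. The proposition says that two nearby deletions are, on average, less ambiguous than two distant ones. They therefore add more to $H(Y|X)$, and this is the source of the loss.

\textbf{Step 1. Replacing the chain by rare pairs.}
Define a pattern $\nu'$ as follows. Independently in each block of length $r$, select at most one pair of positions, each pair $\{t,t+k\}$ with probability $v_k\delta^2$. Let $B_j$ be the selection in block $j$. Delete the selected pairs, and then apply i.i.d.\ deletions with probability $d_0$. We claim that
\begin{equation}\label{eq:approx}
\bfC(\nu)=\bfC(\nu')+o(\delta^2).
\end{equation}

In both patterns, any fixed number $j$ of given positions are all deleted with probability $O(\delta^j)$. Within a block, the probabilities that two given positions are deleted agree up to $O(\delta^3)$. The differences between the probabilities that single positions are deleted sum to $O(\delta^2\sum_kkv_k+r\delta^3)=O(\delta^2)$. By inclusion--exclusion, the two laws of a block are within $O(\delta^2)$ in total variation.

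We also need this estimate conditionally on the past of the pattern. Let $\xi_t$ be the conditional probability of the second state at time $t$, given the pattern before $t$, and let $\pi$ be its stationary probability. Observing $S_t$ changes this probability by $2\xi_t(1-\xi_t)(D-d)=O(\delta)$ in conditional mean absolute value. A transition then multiplies its deviation from $\pi$ by $\mu$. So $\E|\xi_t-\pi|=O(\delta)$. The laws of a block started from the two states are within $O(\delta)$, because the two chains can be coupled to meet in bounded expected time. Conditioning on the past thus changes the law of a block by $O(\delta^2)$ in expected total variation.

Couple the blocks one after another. The expected number of disagreements per block is $O(\delta^2)+r\cdot O(r^3\delta^3)=O(\delta^2)$, where the second term accounts for blocks with at least three deletions. Hence $\dbar(\nu,\nu')=O(\delta^2/r)$, and Proposition~\ref{p:cont} gives \eqref{eq:approx}.

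\textbf{Step 2. Properties of an optimal input.}
Let $X$ achieve $\bfC_n(\nu')$, for large $n$ along a sequence that attains $\bfC(\nu')$. Comparing with the noiseless channel by Proposition~\ref{p:cont} gives $H(X)\geq n(1-O(\delta\Lambda))$.

Group the blocks into superblocks of length $M=r\lceil\delta^{-3}\rceil$. We may assume that $M$ divides $n$. Put $w=\lfloor r/12\rfloor$. A factor of length $w$ inside a superblock is \emph{repeated} if it occurs at another position of that superblock.

The expected number of repeated factors is $O(n\delta\Lambda)$, by the usual Lempel--Ziv argument. Among the factors with an earlier occurrence, select a disjoint family containing at least a $1/w$ fraction of them. Describe each selected factor by its position and the position of an earlier occurrence. This takes $2\lceil\log M\rceil\leq w/2$ bits instead of $w$. So $H(X)$ is at most $n+O((n/M)\log M)$ minus half the expected number of such factors. Factors with a later occurrence are handled symmetrically.

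The \emph{window} of a block $u$ is the word $u^-uu^+$ formed by it and its two neighbors. Call the block \emph{good} if its window lies in one superblock and contains no repeated factor. The expected fraction of blocks that are not good is $O(r\delta\Lambda)$. By superadditivity of relative entropy and Pinsker's inequality, the law of a window is, on average, within $O(\sqrt{r\delta\Lambda})$ of uniform in total variation.

\textbf{Step 3. Information about the pairs.}
Revealing the output boundaries of the superblocks costs at most $(n/M)\log(M+1)=o(\delta^2)n$ bits. So, with $Y^{(j)}$ denoting the output of the superblock containing block $j$,
\begin{equation}\label{eq:sumB}
I(B;Y|X)\geq\sum_jI(B_j;Y^{(j)}|X)-o(\delta^2)n .
\end{equation}

Fix an input for which block $j$ is good, and fix a pair in that block. Let $y$ be the window with this pair deleted. Let $N\leq9r^2$ be the number of pairs in the window whose deletion gives $y$. Let $\mE$ be the event that $y$ is a factor of $Y^{(j)}$. If the pair is selected, $\mE$ has probability $1-O(r\delta)$. We claim that, without conditioning on $B_j$,
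\begin{equation}\label{eq:fa}
\Pr[\mE]\leq(1+v_1+o(1))\,\delta^2N .
\end{equation}

Except with probability $O(M(r\delta)^{11})=o(\delta^2)$, no interval of length $4r$ in the superblock has more than ten deletions. An occurrence of $y$ then comes from an input interval with at most ten deletions. Its parts $u^-$ and $u^+$ each contain $w$ consecutive symbols copied without any deletion. Since the block is good, both pieces were copied from their own positions in the window. Between them the channel has therefore deleted exactly two symbols, and these form one of the $N$ pairs. Each such pair is deleted with probability at most $(1+v_1)\delta^2+O(\delta^3)$. This proves \eqref{eq:fa}.

Apply data processing to the indicator of $\mE$. The relative entropy between the laws of $Y^{(j)}$ with and without conditioning on the selected pair is at least
\[
2\Lambda-\log(1+v_1)-\log N-o(1).
\]
The information $I(B_j;Y^{(j)}|X)$ is the average of these relative entropies over $X$ and $B_j$. We drop the nonnegative terms in which no pair is selected or the block is not good. By Step 2, discarding those blocks and replacing the law of the window by the uniform law change the average of the last display by $o(1)$. Also, $N$ is at most the corresponding count in a two-sided extension of the window. A block has $r-k$ pairs at distance $k<r$, and $\Lambda/r\to0$. Hence \eqref{eq:sumB} gives
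\begin{equation}\label{eq:IB}
\frac{I(B;Y|X)}n\geq\delta^2\sum_{k\geq1}v_k\big(2\Lambda-2g_0-\Gamma_k-\log(1+v_1)\big)-o(\delta^2).
\end{equation}

\textbf{Step 4. Comparison.}
The selected pairs cover an expected fraction $2\bar v\delta^2+o(\delta^2)$ of the input. By \eqref{eq:km},
\[
\bfC(d_0)=\bfC(\delta)+2\bar v\delta^2(\Lambda+1-g_0)+o(\delta^2).
\]
Insert this and \eqref{eq:IB} into Proposition~\ref{p:pre}, and use \eqref{eq:approx}. The terms in $\Lambda$ and $g_0$ cancel, leaving
\[
\bfC(\nu)-\bfC(\delta)\leq\delta^2\sum_{k\geq1}v_k\big(\Gamma_k+\log(1+v_1)\big)+o(\delta^2).
\]
Since $v_1=v\mu$ and $\bar v=v_1/(1-\mu)$, Proposition~\ref{p:pairs} gives \eqref{eq:t2}. \hfill$\square$

\section{Summary and Conclusions}\label{s:conc}

The principle that memory increases capacity fails for deletion channels at every deletion probability in $(0,1)$, on every finite alphabet, and with any memoryless noise of positive capacity on the surviving symbols. Markov deletions can move the capacity in either direction, and oblivious deletions are always strictly more harmful than random ones. In the binary case with small deletion probability, weak positive correlation in the two-state model already causes a loss. An i.i.d.\ model fitted to the measured deletion probability is therefore not always conservative.

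Three questions remain open. We do not know whether two states suffice at every deletion probability. The proof of Theorem~\ref{t:main} uses compactness and gives no numerical value for the gap. Finally, the exchange of slips for bursts has only one marginal probability to preserve, and it does not directly extend to channels that also have insertions.

\appendices
\section{Operations on Channel Sequences}\label{a:ops}

\begin{proof}[Proof of Proposition~\ref{p:rates}]
Divide an arbitrary input into consecutive blocks $X^{(j)}$ with outputs $Y^{(j)}$, and let $\sigma_j$ be the state at the first position of block $j$. By the chain rule,
\begin{equation}\label{eq:sub}
I(X;Y)\leq\sum_j\big(H(Y^{(j)})-H(Y^{(j)}|X^{(j)},\sigma_j)\big)\leq\sum_j\big(I(X^{(j)};Y^{(j)})+\log s\big).
\end{equation}
So $\bfI_n+2\log s$ is subadditive up to the accounting of one state per block. More precisely, for the first block we need not condition on $\sigma_1$, so that $\bfI_{n+n'}\leq\bfI_n+\bfI_{n'}+\log s$. Thus $\bfI_n+\log s$ is subadditive, which gives $F_{j\ell}\leq F_\ell$ and the formula for $\bfI(P,\nu)$.

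Each $F_\ell$ is continuous and concave in $P$. Take inputs achieving $\bfC_n(\nu)$, apply \eqref{eq:sub} with blocks of length $\ell$, and average over the $\ell$ offsets of the partition. The time-averaged input laws have stationary limit points, so concavity gives $\bfC(\nu)\leq\max_PF_\ell(P,\nu)$. The functions $F_{2^j}$ decrease to $\bfI(\cdot,\nu)$ on a compact set, so their maxima converge to its maximum. The reverse inequality $\bfC(\nu)\geq\bfI(P,\nu)$ is clear.

The rate is upper semicontinuous in $P$. It is also affine, because revealing which of two laws was used changes $\bfI_n$ by at most one bit. Such a function equals its average over the ergodic decomposition \cite{phelps}.

For positivity, independent blocks give $\bfC(\delta)\geq(\bfC_n(\nu_\delta)-\log(n+1))/n$. Choose two letters with distinct rows in $U$, and send $\lfloor n^{1/3}\rfloor$ bits by repeating a letter $\lfloor n^{2/3}\rfloor$ times for each bit. The output boundaries deviate from their means by $o(n^{2/3})$ with probability tending to one, so all the bits can be decoded. Hence $\bfC_n(\nu_\delta)\geq(1-o(1))n^{1/3}>\log(n+1)$ for large $n$.
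\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cont}]
Use the same input and noise for the two coupled patterns. To obtain one output from the other, specify the set of removed positions, the set of added positions and the added symbols. So $H(Y|Y')$ and $H(Y'|Y)$ are at most $n(2h(\ve)+\ve\log|\mY|)$, up to an error that is an arbitrarily small multiple of $n$. These entropies bound $|I(X;Y)-I(X;Y')|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pre}]
Let $X'$ be the remaining word. The output depends on $(X,B)$ only through $X'$, so
\[
I(X;Y)+I(B;Y|X)=I(X';Y)\leq\log(n+1)+\E\,\bfC_{|X'|}(\nu)\leq\bfC(\nu)\,\E|X'|+o(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:minimax}]
The open sets $\{P:F_\ell(P,\nu)<R\}$, over all $\ell$ and all admissible $\nu$, cover the compact set of stationary laws. Take a finite subcover and a common multiple $\ell$ of its block lengths. This gives patterns $\nu_1,\dots,\nu_J$ with $\max_P\min_jF_\ell(P,\nu_j)<R$.

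By the minimax theorem \cite{sion}, there are probability weights $a_j$ and $\epsilon>0$ such that
\[
\sum_ja_jF_\ell(P,\nu_j)\leq R-3\epsilon\quad\text{for all }P.
\]
Discard the patterns with zero weight, and let $s$ be the total number of remaining states. The inequality persists when $\ell$ is replaced by a multiple, so we may assume that $(\log s)/\ell\leq\epsilon$.

Define $\nu^*$ on the disjoint union of the state spaces. At each step, with a small probability, restart: choose $j$ with probability $a_j$, and draw the state from the stationary distribution of $\nu_j$. Otherwise follow the current chain. All transition probabilities are positive. The restart distribution is stationary, so the deletion probability is $\delta$. Using independent stationary couplings with $\nu_\delta$ between restarts shows that $\dbar(\nu^*,\nu_\delta)\leq\gamma$.

As the restart probability tends to zero, the law of $\ell$ consecutive pattern bits tends to the mixture $\sum_ja_j\nu_j$. Mutual information is convex in the channel, and it is uniformly continuous at a fixed block length. So for a small restart probability, $F_\ell(P,\nu^*)\leq R-\epsilon$ for all $P$. Proposition~\ref{p:rates} gives $\bfC(\nu^*)<R$.
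\end{proof}

\section{Ambiguity of a Deleted Pair}\label{a:pairs}

\begin{proof}[Proof of Proposition~\ref{p:pairs}]
Let $l_1,l_2$ be the lengths of the runs that contain the two deleted positions. Then $\Gamma_k=\E\log(N_k/(l_1l_2))$.

Suppose that deleting $i<j$ and deleting $i'<j'$ from $x$ have the same result, where $i\leq i'$. We compare the two results symbol by symbol. If $i'<j$, then $i,i'$ lie in one run and $j,j'$ lie in one run. If $i'\geq j$, then $x$ is constant on $[i,j-1]$, has period two on $[j-1,i'+1]$, and is constant on $[i'+1,j']$. These conditions are also sufficient. There are thus three cases.
\begin{itemize}
\item Both positions lie in one run of length $l$. Then $N_k=\binom l2$.
\item They lie in adjacent runs, at least one of which has length one. Extend these to a chain of consecutive runs $R_0,\dots,R_{t+1}$, whose inner runs have length one and whose end runs have length at least two. Deleting one symbol from each of two adjacent runs of the chain always has the same result. So $N_k=|R_0|+|R_{t+1}|+t-1$.
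\item In all other cases, $N_k=l_1l_2$.
\end{itemize}

Let $G_1,G_2,\dots$ be independent, with $\Pr[G_i=j]=2^{-j-1}$ for $j\geq0$. Each has mean one. The first case has probability $2^{-k}$, and then $l$ is distributed as $k+1+G_1+G_2$. It contributes $-2^{-k}(1+\sigma_k)$ to $\Gamma_k$, where
\[
\sigma_k=\sum_{j\geq0}(j+1)2^{-j-2}\log\frac{k+1+j}{k+j}.
\]

For $k\geq2$, the second case consists of two mirror events, each of probability $2^{-k-1}$. In each, the longer run has length $k+G_1$, and $N_k=(k+G_1)+(2+G_2+G_3)$. Put
\[
\omega_k=\E\log\Big(1+\frac{2+G_2+G_3}{k+G_1}\Big)\leq\log\Big(1+4\,\E\frac1{k+G_1}\Big),
\]
where the inequality is Jensen's. Then
\[
\Gamma_k=2^{-k}(\omega_k-1-\sigma_k)\qquad(k\geq2).
\]

For $k=1$, there are two events of probability $1/8$ in which exactly one run has length one. Each contributes $\omega_2/8$. With probability $1/8$ both runs have length one, and then $N_1=5+G_1+\dots+G_4$, which has mean $9$. So
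\[
\Gamma_1\leq-\frac{1+\sigma_1}2+\frac{\omega_2}4+\frac{\log9}8 .
\]

We have $\E\frac1{2+G_1}=2\ln2-1$ and $\E\frac1{3+G_1}=4\ln2-\frac52$. These give $\omega_2<1.35$ and $\omega_3<1.07$. For $k\geq4$, $\omega_k\leq\log(1+4/k)\leq1$. The first seven terms of the series give $\sigma_1>0.55$, the first five give $\sigma_2>0.35$, and the first term gives $\sigma_3>0.1$. Therefore $\Gamma_k\leq0$ for $k\geq2$, and
\[
\Gamma_1<-0.775+0.3375+0.3963<-0.04 .
\]
Boundedness is clear from the formulas.
\end{proof}

\end{document}
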